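\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ep}{\varepsilon}
\newcommand{\whV}{\widehat V}
\newcommand{\whW}{\widehat W}
\newcommand{\whZ}{\widehat Z}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Coverage for Black-box Selective Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box selective inference builds confidence intervals from a selection
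probability learned on bootstrap samples. Liu, Markovic-Voronov and Taylor gave
a uniform asymptotic coverage theorem for these intervals. We prove it by
comparing the estimated pivot with the ordinary Wald pivot. The comparison is a
one-line inequality, and coverage then follows from Slutsky's theorem. The proof
shows that coverage converges to the nominal level, and it also treats coverage
conditional on selection. The original argument uses some side conditions that
its statement omits. We state them, require them in no stronger form, and show
by example that the statement is false without them.
\end{abstract}

\section{Introduction}

A confidence interval can lose its coverage when its target is chosen by looking
at the data. Conditional selective inference restores coverage by weighting the
law of the estimator by the probability of making the observed choice
\citep{fithian}.

For the lasso this weight is explicit \citep{lee}, and asymptotic theory for
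known weights was developed by \citet{tian}, \citet{tibshirani} and
\citet{markovic16}. For algorithms that can only be run, \citet{markovic19}
proposed learning the weight by binary regression. \citet{liu} train the
regression on bootstrap samples, and their Theorem~4.5 asserts uniform
asymptotic coverage. Later work on intractable selection uses transport maps
\citep{liupanigrahi}, Markov chain sampling \citep{he}, or a bound on the
information leaked by selection \citep{banerjee}. These papers study other
procedures, and the only proof of Theorem~4.5 known to us is the original one.
That proof approximates an entire conditional distribution function. It
truncates the integrals, smooths an indicator, tunes the smoothing against a
Wasserstein distance, repeats this for the bootstrap, and ends with a quantile
lemma adapted from \citet{romano}.

Our aim is to show that none of these steps is needed. The theorem assumes that
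the selection probability has a fixed Lipschitz constant near the data. It is
therefore almost equal to a constant $p$ on the shrinking window that carries
the normal approximation $\nu$ to the law of the estimator, and a constant
weight cancels from the pivot. Precisely, if $P$ is the pivot computed with the
learned weight $\hat g$, and $Q$ is the Wald pivot, then
\[
 p\,|P-Q|\le\int|\hat g-p|\rd\nu .
\]
The right side tends to zero and $Q$ is asymptotically uniform. The ingredients
are familiar. The inequality is a form of the standard stability of a normalized
measure under $L^1$ changes of its weight; see \citet{sprungk}.
\citet[Sections~1.1 and~2.2]{tian} pass to the selective law through the
selection probability, as we do, and observe that there is little bias when the
selective likelihood ratio tends to one. Our contribution is to notice that the
hypotheses of Theorem~4.5 make these facts sufficient.

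Section~\ref{sec:problem} recalls the interval. Section~\ref{sec:theory} states
the assumptions, the side conditions and the theorem.
Section~\ref{sec:examples} shows why the side conditions cannot be omitted. The
whole proof of the theorem is in Appendices~\ref{app:thm} and~\ref{app:lemma}.
Appendix~\ref{app:local} proves a supplement on growing Lipschitz constants,
which the theorem does not use.

\section{Problem formulation}
\label{sec:problem}

We follow the notation of \citet{liu}. The data $D_n$ have law
$\F_n\in\mathcal F_n$. An algorithm returns the model
$\widehat M_n=\mathcal S(\whZ_n,\omega)$, where the basis $\whZ_n\in\R^d$ is a
statistic and $\omega$ is independent noise. Fix a candidate model $M_n$, with
target $\theta_n\in\R$ and estimator $\hat\theta_n$, and put
\[
 S_n=\{\widehat M_n=M_n\},\qquad
 \pi(z)=\mathbb P\{\mathcal S(z,\omega)=M_n\},\qquad
 p_n=\pi(\whZ_n)=\F_n(S_n\mid D_n).
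\]
Given a statistic $\whV_n$ to be marginalized, possibly zero, define $\whW_n$ by
\[
 \whZ_n=\Gamma_n\hat\theta_n+\whV_n+\whW_n,\qquad
 \Gamma_n=\Cov(\whZ_n,\hat\theta_n)/\Var(\hat\theta_n).
\]
Stars denote bootstrap quantities, and $\E^*$ is expectation given $D_n$. With
$\whV_n^*$ centered as in \citet{liu} and $\tilde Z_n^*=\whZ_n^*-\whV_n^*$, the
method fits a $[0,1]$-valued estimate $\hat\pi_n$ of
\[
 \tilde\pi_n^*(z)=\E^*[\pi(\tilde Z_n^*+\whV_n^*)\mid\tilde Z_n^*=z].
\]
Only the restrictions of these functions to a line matter, so we write
\[
 \hat g_n(t)=\hat\pi_n(\Gamma_nt+\whW_n),\qquad
 g_n^*(t)=\tilde\pi_n^*(\Gamma_nt+\whW_n).
\]

Let $\Sigma>0$ be the asymptotic variance of $\hat\theta_n$, let $\varphi$ be
the normal density, and fix $\alpha\in(0,1)$. The interval is
\begin{equation}\label{eq:interval}
 \mathcal I_n=\Big\{\theta:\frac\alpha2\le\widehat H_n(\hat\theta_n;\theta)
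 \le1-\frac\alpha2\Big\},\qquad
 \widehat H_n(x;\theta)=
 \frac{\int_{-\infty}^x\varphi(t;\theta,\Sigma/n)\,\hat g_n(t)\rd t}
      {\int_{\R}\varphi(t;\theta,\Sigma/n)\,\hat g_n(t)\rd t}.
\end{equation}
If the denominator is zero, we use the unweighted normal distribution function.
Let $C_n=\{\theta_n\in\mathcal I_n\}$ and $\nu_n=\N(\theta_n,\Sigma/n)$. The
estimated pivot and the Wald pivot are
\[
 P_n=\widehat H_n(\hat\theta_n;\theta_n),\qquad
 Q_n=\nu_n\big((-\infty,\hat\theta_n]\big)
    =\Phi\big(\sqrt{n/\Sigma}\,(\hat\theta_n-\theta_n)\big).
\]
Throughout, $\F_n$ and $\E$ include all auxiliary randomness, $\|\cdot\|$ is the
maximum norm, and $o$, $O$, $o_p$, $O_p$ are uniform over $\mathcal F_n$.

\section{Theoretical analysis}
\label{sec:theory}

The following are Assumptions~4.1--4.4 of \citet{liu}. Let $W_1$ be the
Wasserstein-1 distance, and set
\[
 R_n=\sqrt n(\hat\theta_n-\theta_n,\whV_n),\qquad
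 R_n^*=\sqrt n(\hat\theta_n^*-\hat\theta_n,\whV_n^*),\qquad
 R_\infty\sim\N\big(0,\operatorname{diag}(\Sigma,\Sigma_V)\big).
\]

\begin{assumption}[Pre-selection normality]\label{as:clt}
$W_1(R_n,R_\infty)=o(1)$.
\end{assumption}

\begin{assumption}[Bootstrap consistency]\label{as:boot}
$W_1(R_n^*,R_\infty)=o_p(1)$, where $R_n^*$ has its law given $D_n$.
\end{assumption}

The theorem needs only three consequences of these assumptions: $Q_n$ is
asymptotically uniform, $\whV_n=o_p(1)$, and $\whV_n^*=o_p(1)$. The last follows
from Markov's inequality given $D_n$, since
$\sqrt n\,\E^*\|\whV_n^*\|\le\E\|R_\infty\|+W_1(R_n^*,R_\infty)$.

\begin{assumption}[Smoothness]\label{as:lip}
For constants $L$ and $\delta_0>0$, the function $\pi$ is $L$-Lipschitz on
$\{z:\|z-\whZ_n\|\le\delta_0\}$.
\end{assumption}

\begin{assumption}[Accuracy of the fit]\label{as:fit}
$\int|\hat g_n-g_n^*|\rd\nu_n=o_p(1)$.
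\end{assumption}

The original proof also relies on three properties of the setting that are not
among its numbered assumptions.
\begin{itemize}
\item[(C1)] $\|\Gamma_n\|=o(\sqrt n)$. Appendix~A.3 of \citet{liu} uses this to
move the center of the Lipschitz ball from $\whZ_n$ to
$\Gamma_n\theta_n+\whW_n$.

\item[(C2)] Along the line, $\tilde\pi_n^*$ averages $\pi$ over $\whV_n^*$. That
is, for $\xi_n\sim\nu_n$ independent of $D_n$,
\[
 g_n^*(\xi_n)=\E\big[\pi(\Gamma_n\xi_n+\whW_n+\whV_n^*)\mid D_n,\xi_n\big],
\]
where $\whV_n^*$ has its bootstrap law given $D_n$ and may be coupled with
$\xi_n$ in any way. The same appendix uses this when it transfers its opening
integral formula to the bootstrap.

\item[(C3)] $\whW_n=W_n'+o_p(1)$ for some $W_n'$ independent of $\hat\theta_n$.
Their Appendix~A.1 uses exact independence, since it keeps the marginal density
of $\hat\theta_n$ after conditioning on $\whW_n$.
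\end{itemize}

These conditions hold in the usual setting. Suppose that $\Var(\whZ_n)=o(1)$, as
for averages of independent observations with bounded variance. Then (C1) holds,
because $\Gamma_{n,j}^2\le\Var(\whZ_{n,j})/\Var(\hat\theta_n)$ and
$n\Var(\hat\theta_n)\ge\Sigma-o(1)$. Hence (C3) holds with the constant
$W_n'=\E\whZ_n-\Gamma_n\theta_n$. Condition (C2) holds whenever
\begin{equation}\label{eq:version}
 \tilde\pi_n^*(z)=\E^*\pi(z+\whV_n^*),
\end{equation}
which is the natural version if $\whV_n^*$ is zero or independent of
$\tilde Z_n^*$. For the nonparametric bootstrap no independence is needed. There
$\tilde Z_n^*$ has finite support, outside which $\tilde\pi_n^*$ is undetermined,
and we may define it outside the support by~\eqref{eq:version}. This gives (C2)
when $\Gamma_n\ne0$. When $\Gamma_n=0$ we have $P_n=Q_n$, and (C2) is not needed.

Finally, the original proof passes from a ratio to its numerator, which requires
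the denominator in~\eqref{eq:interval} to stay away from zero in probability at
$\theta=\theta_n$. By~\eqref{eq:l1} below, this denominator is $p_n+o_p(1)$, so
the requirement is $1/p_n=O_p(1)$. Part~(a) below is thus Theorem~4.5 of
\citet{liu} with its tacit conditions written out. Its coverage statement can
also be read conditionally on selection, or for the randomly selected target.
Part~(b) gives both readings.

\begin{theorem}[Asymptotic coverage]\label{thm}
Let Assumptions~\ref{as:clt}--\ref{as:fit}, (C1) and (C2) hold.
\begin{itemize}
\item[(a)] If $1/p_n=O_p(1)$, then $\F_n(C_n)=1-\alpha+o(1)$. In particular,
\[
 \liminf_{n\to\infty}\inf_{\F_n\in\mathcal F_n}
 \F_n\{\theta_n\in\mathcal I_n\}\ge1-\alpha .
\]
\item[(b)] Under (C3), and with no lower bound on $p_n$,
\begin{equation}\label{eq:joint}
 \F_n(C_n\cap S_n)=(1-\alpha)\,\F_n(S_n)+o(1).
\end{equation}
Hence $\F_n(C_n\mid S_n)=1-\alpha+o(1)$ if $\F_n(S_n)$ is bounded away from
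zero. If there are boundedly many candidate models and the hypotheses hold for
each, then the interval for the selected model covers the selected target with
probability $1-\alpha+o(1)$.
\end{itemize}
\end{theorem}

With $L$ fixed, the selection adjustment vanishes in the limit. It need not
vanish when $L$ grows like $\sqrt n$. That regime lies outside
Assumption~\ref{as:lip}, but the same inequality handles it under the
independence used to derive the method. For a known weight, results of this kind
are the selective central limit theorems of \citet{tian} and \citet{markovic16}.

\begin{proposition}[Growing Lipschitz constant]\label{prop}
Let Assumptions~\ref{as:clt}--\ref{as:fit} hold with $L=O(\sqrt n)$. Suppose
that $\|\Gamma_n\|=O(1)$, that $\whW_n$ is independent of $R_n$, and
that~\eqref{eq:version} holds. Then~\eqref{eq:joint} holds.
\end{proposition}

\section{Examples}
\label{sec:examples}

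Each example below satisfies the four numbered assumptions, drops one side
condition, and loses coverage. Let $X_1,\dots,X_n$ be independent $\N(0,1)$
variables. Take $\theta_n=0$, $\hat\theta_n=\bar X$, $\whV_n=0$ and
$T=\sqrt n\bar X$, and use the nonparametric bootstrap.
Assumption~\ref{as:clt} holds exactly. Almost surely, the bootstrap law of
$\sqrt n(\bar X^*-\bar X)$ converges weakly to $\N(0,1)$
\citep[Theorem~2.1]{bickel} and its second moment tends to one, which gives
Assumption~\ref{as:boot}. Every $\pi$ below is $1$-Lipschitz, and
$\tilde\pi_n^*=\pi$ unless stated otherwise.

\paragraph{Rare selection.}
Let $\whZ_n=\bar X$, $\pi(z)=\min(|z|,1)$ and
$\hat\pi_n(z)=\pi(z)\ind{z>\bar X}$. Conditions (C1)--(C3) hold, and the error
in Assumption~\ref{as:fit} is at most $n^{-1/2}$. But $P_n=0$, so coverage is
zero with or without conditioning on $S_n$. If instead the algorithm picks
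uniformly among $n$ models with the same target, then $\pi\equiv1/n$, and the
same formula for $\hat\pi_n$ gives zero coverage of the selected target. Lower
bounds on the selection probability are common in this literature; see
\citet{rasines}.

\paragraph{Failure of (C1).}
Let $\whZ_n=T$ and $\hat\pi_n=\pi=\Phi$. Then $\Gamma_n=\sqrt n$, $\whW_n=0$,
$p_n=Q_n$ and $P_n=Q_n^2$. Although $1/p_n=O_p(1)$, we have
$\F_n(C_n)=\sqrt{1-\alpha/2}-\sqrt{\alpha/2}<1-\alpha$.

\paragraph{Failure of (C2).}
Let $\whZ_n=\bar X$ and $\pi\equiv1$. One version of $\tilde\pi_n^*$ is the
indicator of the union of $(\bar X,\infty)$ and the finite bootstrap support.
Taking $\hat\pi_n$ equal to this version gives $P_n=0$.

\paragraph{Failure of (C3).}
Let $\whZ_n=|T|$, so that $\Gamma_n=0$ and $P_n=Q_n$. With
$c=\Phi^{-1}(1-\alpha/2)$, take $\hat\pi_n(z)=\pi(z)=\min\{(z-c)_+,1\}$. Then
$\F_n(S_n)$ is a positive constant. Selection forces $|T|>c$, so
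$\F_n(C_n\cap S_n)=0$.

\section{Conclusion}

The coverage theorem for bootstrap-based black-box inference reduces to one
comparison between two pivots. The comparison uses the bootstrap only through
$\whV_n^*=o_p(1)$, and it gives convergence of the coverage where the original
statement gives a lower bound. It also shows that, under the original smoothness
assumption, the adjusted and unadjusted pivots agree in the limit.

\appendix
\section{Proofs}

A limit holds uniformly over $\mathcal F_n$ if it holds along every sequence
$\F_n\in\mathcal F_n$, so we fix such a sequence. Since $0\le\pi\le1$,
Assumption~\ref{as:lip} and bounded convergence give
\begin{equation}\label{eq:flat}
 Y_n=\whZ_n+o_p(1)\quad\Longrightarrow\quad\E|\pi(Y_n)-p_n|\to0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm}}
\label{app:thm}

Both parts rest on the following lemma, proved in Appendix~\ref{app:lemma}.

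\begin{lemma}[Comparison of pivots]\label{lemma}
Under Assumptions~\ref{as:clt}--\ref{as:fit}, (C1) and (C2), we have
$p_n|P_n-Q_n|=o_p(1)$.
\end{lemma}

\begin{proof}[Proof of (a)]
The lemma gives $P_n=Q_n+o_p(1)$. By Assumption~\ref{as:clt} and Slutsky's
theorem, $P_n$ is asymptotically uniform on $[0,1]$. Hence
$\F_n(C_n)=\F_n\{\alpha/2\le P_n\le1-\alpha/2\}\to1-\alpha$.
\end{proof}

\begin{proof}[Proof of (b)]
The variable $p_n'=\pi(\Gamma_n\theta_n+W_n')$ is independent of $Q_n$. Its
argument is $\whZ_n+o_p(1)$ by Assumption~\ref{as:clt}, (C1) and (C3),
so~\eqref{eq:flat} gives $\E|p_n'-p_n|\to0$. Recall that
$p_n=\F_n(S_n\mid D_n)$. For an interval $J\subset[0,1]$ of length $|J|$,
\begin{equation}\label{eq:uniform}
 \F_n(S_n,\,Q_n\in J)=\E[p_n\ind{Q_n\in J}]
 =\E[p_n']\,\F_n(Q_n\in J)+o(1)=|J|\,\F_n(S_n)+o(1).
\end{equation}
For $\ep>0$, the lemma gives
\begin{equation}\label{eq:close}
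 \F_n(S_n,\,|P_n-Q_n|>\ep)
 \le\E[p_n\ind{p_n\le\ep}]+\F_n(p_n|P_n-Q_n|>\ep^2)\le\ep+o(1).
\end{equation}
For small $\ep$, take $J$ to be $[\alpha/2,1-\alpha/2]$ first widened and then
narrowed by $\ep$ at each end. The two displays give
\[
 |\F_n(C_n\cap S_n)-(1-\alpha)\F_n(S_n)|\le3\ep+o(1),
\]
which proves~\eqref{eq:joint}. The remaining claims follow by dividing by
$\F_n(S_n)$ and by summing over the candidate models, respectively.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma}}
\label{app:lemma}

\begin{proof}
Let $Y_n=\Gamma_n\xi_n+\whW_n+\whV_n^*$ as in (C2). By
Assumptions~\ref{as:clt} and~\ref{as:boot} and (C1),
\[
 Y_n-\whZ_n=\Gamma_n(\xi_n-\hat\theta_n)+\whV_n^*-\whV_n=o_p(1).
\]
So (C2), Jensen's inequality and~\eqref{eq:flat} give
$\E\int|g_n^*-p_n|\rd\nu_n\le\E|\pi(Y_n)-p_n|\to0$. Together with
Assumption~\ref{as:fit}, this yields
\begin{equation}\label{eq:l1}
 \int|\hat g_n-p_n|\rd\nu_n=o_p(1).
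\end{equation}
Put $h(t)=\ind{t\le\hat\theta_n}-P_n$, so that $|h|\le1$. The definitions of the
pivots say that $\int h\,\hat g_n\rd\nu_n=0$ and $\int h\rd\nu_n=Q_n-P_n$.
Therefore
\[
 p_n|P_n-Q_n|=\Big|\int h\,(p_n-\hat g_n)\rd\nu_n\Big|
 \le\int|\hat g_n-p_n|\rd\nu_n=o_p(1).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}
\label{app:local}

\begin{proof}
With $L=O(\sqrt n)$, the following replaces~\eqref{eq:flat}: if
$Y_n=\whZ_n+o_p(1)$ and $Y_n'=Y_n+o_p(n^{-1/2})$, then
$\E|\pi(Y_n)-\pi(Y_n')|\to0$.

The distance $W_1$ is the least expected distance over couplings, and an optimal
coupling can be chosen measurably in its marginals
\citep[Theorem~5.10 and Corollary~5.22]{villani}. From $R_n$ and fresh noise we
can thus generate $(\theta_n',V_n')=(\hat\theta_n,\whV_n)+o_p(n^{-1/2})$ such
that $\sqrt n(\theta_n'-\theta_n,V_n')$ has the law of $R_\infty$. Then
$\theta_n'$, $V_n'$ and $\whW_n$ are independent. Likewise there is
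$V_n''=\whV_n^*+o_p(n^{-1/2})$ whose law given $D_n$ is $\N(0,\Sigma_V/n)$. Take
$\xi_n\sim\nu_n$ independent of $D_n$ and of all these variables, and define
\[
 p_n'=\pi(\Gamma_n\theta_n'+\whW_n+V_n'),\qquad
 g_n(t)=\E[\pi(\Gamma_nt+\whW_n+V_n')\mid\whW_n],\qquad
 m_n=\int g_n\rd\nu_n .
\]
Let $Q_n'=m_n^{-1}\int_{t\le\theta_n'}g_n\rd\nu_n$, with $Q_n'=0$ if $m_n=0$.
The first paragraph gives $\E|p_n-p_n'|\to0$ and
\[
 \E\int|g_n^*-g_n|\rd\nu_n\le
 \E\big|\pi(\Gamma_n\xi_n+\whW_n+\whV_n^*)-\pi(\Gamma_n\xi_n+\whW_n+V_n'')\big|
 \to0 .
\]
Integrate $g_n-\hat g_n$ against the function $h$ of Appendix~\ref{app:lemma}.
Since $g_n\le1$ and the density of $\nu_n$ is at most $\sqrt{n/\Sigma}$, we get
\[
 m_n|P_n-Q_n'|\le\int|\hat g_n-g_n|\rd\nu_n
 +\sqrt{n/\Sigma}\,|\hat\theta_n-\theta_n'|=o_p(1).
\]
Moreover $\E[p_n'\mid\whW_n,\theta_n']=g_n(\theta_n')$, so the probability
integral transform gives $\E[p_n'\ind{Q_n'\in J}\mid\whW_n]=m_n|J|$ for every
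interval $J\subset[0,1]$. Given $D_n$ and the fresh noise, $S_n$ still has
probability $p_n$. Hence
\begin{align*}
 \F_n(S_n,\,Q_n'\in J)&=|J|\,\E m_n+o(1)=|J|\,\F_n(S_n)+o(1),\\
 \F_n(S_n,\,m_n\le\ep)&=\E[m_n\ind{m_n\le\ep}]+o(1)\le\ep+o(1).
\end{align*}
The conclusions of~\eqref{eq:uniform} and~\eqref{eq:close} therefore hold with
$Q_n'$ in place of $Q_n$, and~\eqref{eq:joint} follows as before.
\end{proof}

\end{document}
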